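# The Topological Minimax Theorem Does Not Imply the Brouwer Theorem in First-Order Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a real closed field together with a family of sets, called definable, which is closed under all first-order constructions. For definable data, and with "finite" read as "pseudofinite", this field satisfies the least upper bound axiom, choice, induction, the Heine–Borel theorem, and the topological minimax theorem of Greco and Horvath. Nevertheless, its unit disc retracts onto the unit circle. The Brouwer theorem, the Fan two-function minimax inequality, and the Debreu saddle point theorem all fail in it. In the class of fields that we consider, the Brouwer theorem and the Fan inequality are each equivalent to the bijective pigeonhole principle. The construction rests on an independence theorem of Ajtai. It also shows that the Brouwer theorem can fail in a definably complete field.

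**Key Words.** Minimax theorems, connectedness, interconnected functions, fixed points, pigeonhole principle, definably complete fields.

## 1. Introduction

A function $f$ on $X\times Y$ is a minimax function when
$$\sup_X\inf_Y f=\inf_Y\sup_X f .$$
Sion (Ref. 1) obtained his minimax theorem from the KKM lemma, a form of the Brouwer theorem. Starting with Wu (Ref. 2), many authors replaced this tool by connectedness; see Refs. 3–6. Their work presumes that connectedness is a truly weaker tool than fixed-point theory. The purpose of this paper is to give this presumption a precise form and to prove it.

We take the following theorem as the representative of the connectedness method. It extends results of Sion, König (Ref. 4), and Passy and Prisman (Ref. 7). The notation is explained at the end of this section.

**Theorem 1.1.** See Greco–Horvath (Ref. 6, Theorem 2.2). Suppose that $Y$ is compact and that one of the spaces $X,Y$ is connected. Then $f$ is a minimax function under the three conditions below, in which $\mu<\lambda$ are arbitrary scalars.

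- (H1) The set $\{f\le\lambda\}x$ is closed for every $x\in X$.
- (H2) For every nonempty $H\subset Y$, there is a connected $C\subset X$ with
$$\{x: f(x,\cdot)>\lambda\text{ on }H\}\subset C\subset\{x: f(x,\cdot)\ge\mu\text{ on }H\}.$$
- (H3) For every finite $F\subset X$, each $\bar x$ with $\{f_F<\mu\}\bar x\neq\emptyset$ has a neighborhood $V$ such that, for every $x\in V$, some connected $D\subset Y$ satisfies
$$\{f_F<\mu\}x\subset D\subset\{f_F\le\lambda\}\bar x\cup\{f_F\le\lambda\}x,\qquad D\cap\{f_F\le\lambda\}\bar x\ne\emptyset .$$

Two neighboring results are proved by means of fixed points.

**Theorem 1.2.** See Fan (Ref. 8). Let $X,Y$ be finite-dimensional compact convex sets, and let $f\le g$ on $X\times Y$. Let $f$ be quasiconcave in $x$ and lower semicontinuous in $y$. Let $g$ be upper semicontinuous in $x$ and quasiconvex in $y$. Then $\inf_Y\sup_X f\le\sup_X\inf_Y g$.

**Theorem 1.3.** See Debreu (Ref. 9). Let $X,Y$ be contractible polyhedra, and let $f$ be continuous. If every $f(x,\cdot)$ has a contractible set of minimizers and every $f(\cdot,y)$ has a contractible set of maximizers, then $f$ has a saddle point.

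Can these be derived from Theorem 1.1? All three statements are true over $\mathbb R$, so one must specify the permitted means. The usual framework of reverse mathematics does not even separate the Brouwer theorem from the Heine–Borel theorem (Ref. 10).

We work in first-order analysis. Here one may form any set that can be described from the data by field operations, inequalities, logical connectives, and quantifiers over points, and one may apply the least upper bound axiom to it. Level sets, closures, marginal functions, and best-reply sets are all available. An ordered field with such a family of sets is called definably complete (Ref. 11). We show that the answer is negative in this setting, even when induction, choice, and compactness are granted for all these sets.

The result also settles two questions on definably complete fields. Fornasiero and Hieronymi (Ref. 12) raised the question whether the Brouwer theorem holds in all of them, and Fornasiero (Ref. 13) raised the same question for the pigeonhole principle. Both answers are negative, and we know of no earlier solution. The closest result is due to Meir (Ref. 14), who refuted the pigeonhole principle in a definably complete ordered structure, giving a partial answer to the second question.

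Discrete counterparts of our separation are known. Ajtai (Ref. 15) separated the pigeonhole principle from bounded induction, and Buss (Ref. 16) related the Hex theorem to that principle. Our task is to pass to the continuum, where quantifiers range over a field and every bounded definable set must have a supremum. For this we adapt the test-point method of Benedikt and Libkin (Ref. 17). The idea of encoding directed paths in a continuous map is familiar from complexity theory (Refs. 18–19); we carry it out by an algebraic formula.

Section 2 states the results, and Section 3 develops the necessary analysis. Section 4 proves the minimax theorem in our fields. Section 5 identifies the fixed-point theorems with the pigeonhole principle and completes the proof of the main theorem. Section 6 treats the convex case, and Section 7 comments on the scope of the results.

Throughout, $X$ and $Y$ are nonempty, and functions on $X\times Y$ may take the values $\pm\infty$. Following Ref. 6, we write
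$$\{f\le\lambda\}x:=\{y\in Y: f(x,y)\le\lambda\},\qquad f_F(x,y):=\max\Big\{f(x,y),\ \sup_{z\in F}f(z,y)\Big\},$$
and similarly for strict levels. In particular, $f_\emptyset=f$. Dimensions, degrees of polynomials, and lengths of formulas are always ordinary natural numbers.

## 2. Minimax Theorem in a Field without the Fixed-Point Property

Let $Z$ be a commutative ordered ring with no element strictly between $0$ and $1$. For $B\in Z$ with $B\geq 0$, put
$$[B]:=\{d\in Z:0\le d\le B\}.$$
Let $\mathcal R$ be a family of relations, each contained in some $[B]^k$.

**Definition 2.1.** A formula is *restricted* if it is built by logical connectives and quantifiers $\exists d\in[B]$, $\forall d\in[B]$, with constants $B\in Z$, from atoms of two kinds:

- (a) $P>0$, where $P$ is a polynomial over $Z$ in any of the variables;
- (b) $R(d_1,\dots,d_k)$, where $R\in\mathcal R$ and the $d_i$ are bound variables.

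The pair $(Z,\mathcal R)$ is *inductive* if every nonempty set $\{d\in[B]:\varphi(d)\}$, with $\varphi$ restricted, has a least element.

Recall that $I\Delta_0(R)$ is arithmetic with an additional binary relation symbol $R$, and with induction for the formulas all of whose quantifiers are bounded.

**Theorem 2.1.** See Ajtai (Ref. 15); see also Ref. 20. The theory $I\Delta_0(R)$ has a model containing an element $N$ such that $R$ is the graph of a bijection from $[N]$ onto $[N-1]$.

Such a model is the nonnegative part of a ring $Z$ as above, and it satisfies the least number principle for bounded formulas with parameters. Hence $(Z,\{R\})$ is inductive.

**Definition 2.2.** Let $(Z,\mathcal R)$ be inductive, and let $K$ be the real closure of the fraction field of $Z$. A subset of $K^n$ is *definable* if it is described by a first-order formula using $+,\cdot,<$, the sets $[B]$, the relations in $\mathcal R$, and parameters from $K$. Quantifiers over all of $K$ are allowed. We call $K$, with these sets, an *inductive field*.

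A map is definable if its graph is definable, the values $\pm\infty$ being coded in any fixed way. A family $\{U_a\}_{a\in A}$ is definable if $A$ and $\{(a,y):a\in A,\ y\in U_a\}$ are definable.

**Definition 2.3.** A set is *pseudofinite* if it is empty or is the image of some $[B]$ under a definable map. A definable set carrying a topology is:

- (i) *connected* if it has no partition into two nonempty, definable, relatively open sets;
- (ii) *compact* if every definable open cover has a subcover with a pseudofinite set of indices.

To read a theorem in $K$ means to replace $\mathbb R$ by $K$, to require all sets, maps, and homotopies to be definable, to replace "finite set" by "pseudofinite set", and to use Definition 2.3. Subsets of $K^n$ carry the topology induced by the order, except in Theorem 1.1, where the topologies are arbitrary.

**Remark 2.1.** If $Z=\mathbb Z$, then $K$ is the field of real algebraic numbers, definable means semialgebraic, and pseudofinite means finite.

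**Theorem 2.2. Main Theorem.** There is an inductive field $K$ such that, when the statements are read in $K$:

- (i) the least upper bound axiom, choice, induction on every $[B]$, and the Heine–Borel theorem hold;
- (ii) Theorem 1.1 holds;
- (iii) the closed unit disc retracts continuously onto the unit circle, and the Brouwer theorem for the disc, Theorem 1.2, and Theorem 1.3 are false.

It will follow from two results that hold for the whole class of inductive fields.

**Theorem 2.3.** Theorem 1.1 holds in every inductive field.

**Theorem 2.4.** In an inductive field, the following are equivalent:

- (i) no pseudofinite set admits a definable bijection onto itself minus one point;
- (ii) for every $n$, each definable continuous self-map of a nonempty, closed, bounded, convex definable subset of $K^n$ has a fixed point;
- (iii) Theorem 1.2 holds for definable data on closed bounded convex sets;
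- (iv) each definable continuous self-map of the closed unit disc has a fixed point;
- (v) there is no definable continuous retraction of the disc onto the circle.

## 3. Tools: Analysis in an Inductive Field

Fix an inductive field $K$. Call a subset of $K^n$ *restricted* if it is described by a restricted formula whose free variables range over $K$. Semialgebraic sets and maps may have arbitrary parameters in $K$. We first show that every definable set is restricted.

**Lemma 3.1. Removal of Parameters.** Semialgebraic sets are restricted. The preimage of a restricted set under a semialgebraic map is restricted.

*Proof.* Each element of $K$ is algebraic over the fraction field of $Z$. Thus it is the $i$th root, in increasing order, of a nonzero polynomial over $Z$, for some $i\in\mathbb N$. By Tarski's quantifier elimination, every semialgebraic set is therefore a Boolean combination of atoms of kind (a).

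In a restricted formula, free variables occur only in atoms $P(x,d)>0$. After substituting a semialgebraic map for $x$, each of these atoms describes a semialgebraic set, and the first assertion applies to it. □

In particular, a restricted set remains restricted when some of its variables are given values in $K$.

For $d\in[B]^k$, put $\langle d\rangle:=\sum_{i=1}^k d_i(B+1)^{i-1}$. This code is injective, and $0\le\langle d\rangle<(B+1)^k$.

**Lemma 3.2. Extremum Property.** Let $A\subset[B]^k$ be nonempty and restricted. Let $r:A\to K$ be such that $\{(d,d')\in A^2:r(d)\le r(d')\}$ is restricted. Then $r$ attains a maximum and a minimum.

*Proof.* Let $A_j:=\{d\in A:\langle d\rangle<j\}$. Consider the set of all $j\in[(B+1)^k]$ such that $A_j$ is nonempty and $r$ has no maximum on it. This set is restricted. If it were nonempty, it would have a least element $j\ge1$. But $A_j$ is obtained from $A_{j-1}$ by adding at most one point, a contradiction. The minimum is treated in the same way. □

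**Lemma 3.3. Test Points.** Let $S\subset K^n\times K$ be restricted, with fibers $S_x\subset K$. There are $B$, $k$, and a semialgebraic map $\tau:K^n\times K^k\to K$ such that
$$S_x\neq\emptyset\iff \exists d\in[B]^k\quad \tau(x,d)\in S_x. \tag{1}$$

*Proof.* Take a restricted formula for $S$. Let $d_1,\dots,d_l$ be its bound variables, and let $P_i(x,t,d)$ be its polynomials. Let $J\in\mathbb N$ be the sum of their degrees in $t$. Take $B$ larger than $2$, than $J$, and than all the quantifier bounds.

For $j=1,\dots,J$, let $r(x,d,j)$ be the $j$th smallest of the roots in $K$ of those $P_i(x,\cdot,d)$ which are not identically zero. Put $r(x,d,j):=0$ if there is no such root or if $j$ has any other value. The map $r$ is semialgebraic. Let
$$E_x:=\{r(x,e):e\in[B]^{l+1}\}.$$
On an interval that misses $E_x$, every polynomial $P_i(x,\cdot,d)$ with $d\in[B]^l$ has constant sign. Consequently,
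$$\text{an interval that misses }E_x\text{ is contained in }S_x\text{ or is disjoint from }S_x. \tag{2}$$

Let $t\in S_x\setminus E_x$. By Lemmas 3.1 and 3.2, the set $\{u\in E_x:u<t\}$ has a greatest element if it is nonempty, and the set $\{u\in E_x:u>t\}$ has a least element if it is nonempty. So $t$ lies in an interval $(u,u')$, $(-\infty,u)$, or $(u,+\infty)$ that misses $E_x$, where $u,u'\in E_x$.

It follows from (2) that every nonempty $S_x$ contains a point $(u+u')/2+c-1$ with $u,u'\in E_x$, possibly equal, and $c\in\{0,1,2\}$. Thus we may take
$$\tau(x,e,e',c):=\tfrac12\big(r(x,e)+r(x,e')\big)+c-1. \qquad\square$$

**Proposition 3.1.** Every definable set is restricted. Moreover, the following properties hold.

- (i) *Induction.* Every nonempty definable subset of $[B]$ has a least element. So does every nonempty pseudofinite subset of $K$.
- (ii) *Least upper bounds.* Every nonempty definable subset of $K$ which is bounded above has a supremum.
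- (iii) *Choice.* Every definable family of nonempty subsets of $K^m$ has a definable selection.
- (iv) *Integer parts.* For every $t\in K$, there is $d\in Z$ with $d\le t<d+1$.

*Proof.* The restricted sets include the semialgebraic sets, the sets $[B]$, and the relations in $\mathcal R$. They are closed under Boolean operations and under adding, permuting, or identifying variables. By (1) and Lemma 3.1, they are closed under projection. Hence they include all definable sets.

(i) This now follows from Definition 2.1 and Lemma 3.2.

(ii) Let $S$ be the given set, and let $E$ be the pseudofinite set constructed in Lemma 3.3 for $n=0$. By (2), $\max E$ is an upper bound of $S$. Let $u$ be the least element of $E$ which is an upper bound of $S$. Let $u'$ be its predecessor in $E$, or $-\infty$ if there is none. Then $S$ meets $(u',u]$. By (2), either $u\in S$ or $(u',u)\subset S$. In both cases, $u=\sup S$.

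(iii) If $m=1$, select the point $\tau(x,d)\in S_x$ for which $\langle d\rangle$ is least. In general, select the coordinates one after another.

(iv) The element $t$ is a root of a nonzero polynomial over $Z$, so $|t|\le B$ for some $B\in Z$. Take the least $j\in[2B+1]$ with $j-B>t$, and put $d:=j-B-1$. □

Using the codes $\langle d\rangle$, one sees that products of two pseudofinite sets are pseudofinite. So are unions of two such sets, definable subsets, and definable images. By taking least preimages, every pseudofinite set is in definable bijection with a subset of some $[B]$.

**Proposition 3.2. Heine–Borel Property.** Let $C\subset K^n$ be nonempty, definable, closed, and bounded. Balls are taken in the maximum norm.

- (i) For every definable cover $\{U_a\}$ of $C$ by relatively open sets, there is $r>0$ such that each set $C\cap B(y,r)$, $y\in C$, lies in some $U_a$.
- (ii) $C$ is compact.
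- (iii) Every definable continuous function $\varphi:C\to K$ attains its minimum and is uniformly continuous.

*Proof.* (i) Let $C_r$ be the set of $y\in C$ for which no $U_a$ contains $C\cap B(y,r)$. These sets increase with $r$. Suppose that all of them are nonempty, and put
$$y_1:=\sup_{r>0}\ \inf\{z_1:z\in C_r\}.$$
Given $r$, there is $s\le r$ for which the infimum over $C_s$ lies in $(y_1-r,y_1]$. Hence the sets $\{z\in C_r:|z_1-y_1|<r\}$ are nonempty. They again form an increasing definable family.

Repeat this step with the remaining coordinates. We obtain a point $y$ such that $B(y,r)$ meets $C_r$ for every $r>0$. Since $C$ is closed, $y\in C$. For small $r$, the set $C\cap B(y,2r)$ lies in some $U_a$. Then $B(y,r)$ misses $C_r$, a contradiction.

(ii) Take a positive $q\in Z$ with $1/q<r$. By Proposition 3.1(iv), $C$ is covered by those cubes of the grid $q^{-1}Z^n$ which meet it. These cubes are indexed by a pseudofinite set. The trace of each of them on $C$ lies in some $U_a$, and $a$ can be selected definably.

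(iii) If the infimum is not attained, the sets $\{\varphi>\lambda\}$ with $\lambda>\inf\varphi$ cover $C$. A pseudofinite subcover has a least index $\lambda$, and then $\varphi>\lambda>\inf\varphi$ on $C$, which is absurd. For uniform continuity, apply (i) to the sets $\{|\varphi-t|<\varepsilon/2\}$, $t\in K$. □

**Remark 3.1.** The usual supremum argument shows that $[0,1]$ is connected. Hence every definable star-shaped set is connected. This uses only the least upper bound axiom.

## 4. Proof of Theorem 2.3

The argument is that of Ref. 6, with two changes. We never choose a family of connected sets, since such a family need not be definable. Also, the induction runs along one list of points instead of over all sets of a given cardinality.

Assume the hypotheses of Theorem 1.1 in $K$. By Proposition 3.1(ii), the values
$$a:=\sup_X\inf_Yf,\qquad b:=\inf_Y\sup_Xf$$
exist in $K\cup\{\pm\infty\}$, and $a\le b$. Throughout this section we suppose, for contradiction, that $a<b$.

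**Lemma 4.1.** The set $X':=\{x:f(x,\cdot)\not\equiv-\infty\}$ lies in a connected subset of $X$.

*Proof.* This is clear if $X$ is connected. Otherwise $Y$ is connected, and we show that $X'$ itself is connected. Suppose that $X'$ is partitioned into nonempty, definable, relatively open sets $U_1,U_2$.

Each set $S_y:=\{x:f(x,y)>-\infty\}$ is nonempty, because $b>-\infty$. By (H2) with $H=\{y\}$, any two of its points lie in a connected subset of $S_y$. So $S_y$ is contained in exactly one $U_i$. Therefore the nonempty definable sets
$$Y_i:=\{y: f(x,y)>-\infty\text{ for some }x\in U_i\},\qquad i=1,2,$$
partition $Y$. They are open by (H1), a contradiction. □

Call a pseudofinite set $F\subset X$ *good* if $\inf_Yf_F(x,\cdot)\le a$ for every $x\in X$. The empty set is good.

**Lemma 4.2. Addition of One Point.** If $F$ is good and $x_1\in X$, then $F\cup\{x_1\}$ is good.

*Proof.* Write $g:=f_F$. If the assertion fails, there are $x_2\in X$ and $\lambda>a$ such that the sets
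$$P_i:=\{g\le\lambda\}x_i,\qquad i=1,2,$$
are disjoint. They are definable, closed, and nonempty. If $f(x_1,\cdot)\equiv-\infty$, then $P_2\subset P_1$, which is impossible. Hence $x_1\in X'$, and likewise $x_2\in X'$.

Choose $a<\lambda_1<\dots<\lambda_5<\lambda$, and let
$$H:=\{y:f(x_1,y)>\lambda\text{ and }f(x_2,y)>\lambda\}.$$
There is a connected set $C$ containing $x_1$ and $x_2$ such that $f\ge\lambda_5$ on $C\times H$. This follows from (H2) if $H\ne\emptyset$, and from Lemma 4.1 if $H=\emptyset$. If $x\in C$ and $g(x,y)\le\lambda_4$, then $y\notin H$ and $\sup_{z\in F}f(z,y)\le\lambda$. Therefore,
$$\{g\le\lambda_4\}x\subset P_1\cup P_2\qquad\text{for all }x\in C. \tag{3}$$

Apply (H3) with $\bar x=x$ and the levels $\lambda_3<\lambda_4$. It gives a connected set lying between $\{g<\lambda_3\}x$ and $\{g\le\lambda_4\}x$. By (3), for $x\in C$, the nonempty set $\{g\le\lambda_2\}x$ is thus contained in exactly one $P_i$. So the definable sets
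$$C_i:=\{x\in C:\{g\le\lambda_2\}x\subset P_i\}$$
partition $C$, and $x_i\in C_i$.

Let $\bar x\in C_i$. Take the neighborhood $V$ given by (H3) for the levels $\lambda_1<\lambda_2$, and let $x\in V\cap C$. The corresponding connected set $D$ lies in $P_1\cup P_2$ by (3), and it meets $P_i$. Hence $D\subset P_i$. Since $D$ contains the nonempty set $\{g<\lambda_1\}x$, we get $x\in C_i$. Thus both $C_i$ are open in $C$, a contradiction. □

**Proof of Theorem 2.3.** Take $\lambda\in K$ with $a<\lambda<b$. The open sets $Y\setminus\{f\le\lambda\}x$, $x\in X$, cover $Y$. By compactness, they still do so when $x$ ranges over a pseudofinite set $F=\{x(i):i\in[B]\}$. Then $f_F>\lambda$ everywhere, so $F$ is not good.

For $j\in[B+1]$, let $F_j:=\{x(i):i\in[B],\ i<j\}$. The set of those $j$ for which $F_j$ is not good is definable and nonempty. By Proposition 3.1(i), it has a least element, which is not $0$. This contradicts Lemma 4.2. □

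## 5. Proofs of Theorem 2.4 and of the Main Theorem 2.2

**Lemma 5.1. From a Bijection to a Retraction.** If Theorem 2.4(i) fails, there is a definable continuous retraction of the disc onto the circle.

*Proof.* There are a definable set $S\subset[B]$, a point $s_0\in S$, and a definable bijection $\sigma:S\to S\setminus\{s_0\}$. After deleting the fixed points of $\sigma$, we may assume that it has none.

Identify $K^2$ with the field $K(\mathrm i)$. For distinct points $p,c$, put
$$\chi(z):=\max\big\{0,\min\{1,\,2-8\operatorname{dist}(z,[p,c])\}\big\},\qquad \varphi_{p,c}(z):=1-\chi(z)+\chi(z)\,\frac{z-p}{z-c}.$$
The function $\varphi_{p,c}$ is continuous away from $c$. It equals $(z-p)/(z-c)$ within distance $1/8$ of the segment $[p,c]$, and it equals $1$ at distance at least $1/4$. The quotient $(z-p)/(z-c)$ is a nonpositive element of $K$ only when $z\in[p,c]$. Hence $\varphi_{p,c}$ vanishes only at $p$.

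For $s\in S$, let
$$p_s:=s+\mathrm is,\qquad c_s:=\sigma(s)+\mathrm is .$$
All these points are distinct. The segment $[p_s,c_s]$ lies on the line $\operatorname{Im}z=s$, and the segment $[c_s,p_{\sigma(s)}]$ lies on the line $\operatorname{Re}z=\sigma(s)$. Define
$$\Phi(z):=\begin{cases}\varphi_{p_s,c_s}(z),&\text{if }|\operatorname{Im}z-s|\le1/4\text{ for some }s\in S,\\ 1,&\text{otherwise,}\end{cases}$$
$$\Psi(z):=\begin{cases}\varphi_{c_s,p_{\sigma(s)}}(z),&\text{if }|\operatorname{Re}z-\sigma(s)|\le1/4\text{ for some }s\in S,\\ 1,&\text{otherwise.}\end{cases}$$
Distinct elements of $Z$ differ by at least $1$, and $\sigma$ is injective. So $\Phi$ and $\Psi$ are well defined and definable, and near any point each of them coincides with $1$ or with a single function $\varphi_{p,c}$. Therefore
$$G(z):=\frac{z-p_{s_0}}{\Phi(z)\Psi(z)}$$
is continuous and nonzero away from the points $p_s$ and $c_s$. Near these points, we have
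$$\Phi\Psi=\frac{z-p_s}{z-p_{\sigma(s)}}\ \text{ near }c_s,\qquad \Phi\Psi=\frac{z-c_s}{z-c_{\sigma(s)}}\ \text{ near }p_{\sigma(s)},\qquad \Phi\Psi=\frac{z-p_{s_0}}{z-c_{s_0}}\ \text{ near }p_{s_0}.$$
These cases are exhaustive, because $\sigma$ maps onto $S\setminus\{s_0\}$. Thus $G$ extends to a definable continuous function on $K^2$ with no zero.

Outside a bounded set, $G(z)=z-p_{s_0}$. For large $\rho\in K$, the map
$$w\mapsto \frac{G(p_{s_0}+\rho w)}{|G(p_{s_0}+\rho w)|}$$
is the required retraction. □

For the converse, we prove a cubical Sperner lemma (compare Kuhn, Ref. 21). Cardinalities are not available, so we count in a Grothendieck group, as in Ref. 22.

**Lemma 5.2. Cubical Lemma.** Assume Theorem 2.4(i). Let $q\in Z$ be positive, and let $u_1,\dots,u_n:[q]^n\to\{0,1\}$ be definable. Suppose that $u_i(v)=0$ when $v_i=0$, and that $u_i(v)=1$ when $v_i=q$. Then there is a unit cube on whose vertices no $u_i$ is constant.

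*Proof.* Pseudofinite sets, taken up to definable bijection, form a commutative monoid under disjoint union. Let $\Gamma$ be its group completion, let $\#A\in\Gamma$ be the class of $A$, and let $\mathbf 1$ be the class of a point. The equality $\mathbf 1=0$ would mean that some pseudofinite $A$ is in definable bijection with $A$ plus a point. Hence $\mathbf 1\ne0$.

If $w:A\to\mathbb Z$ is definable and takes finitely many values, put
$$\sum_Aw:=\sum_{m\in\mathbb Z}m\cdot\#w^{-1}(m)\in\Gamma .$$
This sum is additive in $A$ and in $w$, and it is invariant under definable bijections.

For $0\le k\le n$, consider the pairs $(v,\pi)$ such that $\pi$ is a permutation of $\{1,\dots,k\}$ and $v\in[q]^n$ satisfies $v_i<q$ for $i\le k$ and $v_i=q$ for $i>k$. Put $v^0:=v$ and $v^j:=v^{j-1}+e_{\pi(j)}$, where the $e_i$ are the unit vectors. Define
$$T_k:=\sum_{(v,\pi)}\operatorname{sgn}\pi\ \prod_{i=1}^k\big(u_i(v^i)-u_i(v^{i-1})\big)\in\Gamma .$$
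Then $T_0=\mathbf 1$. We claim that $T_k=T_{k-1}$ for $k\ge1$. Let
$$c(w^0,\dots,w^{k-1}):=u_k(w^{k-1})\prod_{i=1}^{k-1}\big(u_i(w^i)-u_i(w^{i-1})\big).$$
The Leibniz rule for cup products of cochains, which here is a polynomial identity in the values $u_i(v^j)$, reads
$$\sum_{j=0}^k(-1)^j\,c(v^0,\dots,\widehat{v^j},\dots,v^k)=(-1)^{k-1}\prod_{i=1}^k\big(u_i(v^i)-u_i(v^{i-1})\big). \tag{4}$$
Multiply (4) by $\operatorname{sgn}\pi$ and sum over all $(v,\pi)$. The right-hand side gives $(-1)^{k-1}T_k$. On the left-hand side, two cancellations occur:

- (a) for $0<j<k$, the terms cancel in pairs when $\pi(j)$ and $\pi(j+1)$ are exchanged;
- (b) if $v_{\pi(1)}<q-1$, the term $j=0$ of $(v,\pi)$ cancels the term $j=k$ of $\big(v+e_{\pi(1)},(\pi(2),\dots,\pi(k),\pi(1))\big)$.

The remaining terms with $j=0$ lie in the face where coordinate $\pi(1)$ equals $q$. The remaining terms with $j=k$ lie in the face where coordinate $\pi(k)$ equals $0$. Now $c$ vanishes on a face where a coordinate $i<k$ equals $0$ or $q$, because $u_i$ is constant there. It also vanishes on the face where coordinate $k$ equals $0$.

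Only the terms with $j=0$, $\pi(1)=k$, and $v_k=q-1$ are left. In these terms $u_k=1$ and $\operatorname{sgn}\pi=(-1)^{k-1}\operatorname{sgn}(\pi(2),\dots,\pi(k))$. Their sum is $(-1)^{k-1}T_{k-1}$, which proves the claim.

Thus $T_n=\mathbf 1\ne0$, and some term of $T_n$ is nonzero. The unit cube containing its points $v^0,\dots,v^n$ is as required. □

**Proof of Theorem 2.4.**

(i) ⇒ (ii). Let $h$ be a definable continuous self-map of $[0,1]^n$ with no fixed point. By Proposition 3.2, $\delta:=\min\|h(x)-x\|_\infty$ is positive. Moreover, there is a positive $q\in Z$ such that any two values of $h_i(x)-x_i$ on a cube of side $1/q$ differ by less than $\delta$, for every $i$.

Put $u_i(v):=1$ if $v_i>0$ and $h_i(v/q)\le v_i/q$, and put $u_i(v):=0$ otherwise. On the cube given by Lemma 5.2, rescaled by $1/q$, every function $h_i(x)-x_i$ takes both a nonpositive and a nonnegative value. Hence $\|h(x)-x\|_\infty<\delta$ on that cube, a contradiction.

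For a general closed bounded convex set, compose $h$ with the nearest-point projection from a cube containing the set. This projection exists by Proposition 3.2(iii). It is definable, and it is nonexpansive by the usual inner-product computation.

(ii) ⇒ (iii). Suppose that $\sup_X\inf_Yg<\lambda<\inf_Y\sup_Xf$, where $Y\subset K^m$. The open sets $\{y:f(x,y)>\lambda\}$ cover $Y$. Take $r$ as in Proposition 3.2(i), and a positive $q\in Z$ with $2/q<r$. For $v\in Z^m$, let
$$\theta_v(y):=\prod_{i=1}^m\max\{0,1-|qy_i-v_i|\}.$$
Only pseudofinitely many $\theta_v$ are nonzero somewhere on $Y$. For each of them, select definably a point $x_v\in X$ such that $f(x_v,\cdot)>\lambda$ on $Y\cap\{\theta_v>0\}$.

Put $\alpha(y):=\sum_v\theta_v(y)x_v$. At each point this is a convex combination of at most $2^m$ points, and near each point at most $3^m$ indices occur. So $\alpha:Y\to X$ is definable and continuous. By quasiconcavity, $f(\alpha(y),y)>\lambda$.

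In the same way, we obtain a definable continuous map $\beta:X\to Y$ with $g(x,\beta(x))<\lambda$. At a fixed point $x$ of $\alpha\circ\beta$, we have $f(x,\beta(x))>g(x,\beta(x))$, a contradiction.

(iii) ⇒ (iv). Let $h$ be a definable continuous self-map of the disc with no fixed point, and let $\delta:=\min|h(x)-x|>0$. Take the disc for both $X$ and $Y$, and put
$$f(x,y):=\delta-|x-y|,\qquad g(x,y):=|h(x)-y| .$$
Both functions are continuous, $f$ is concave in $x$, and $g$ is convex in $y$. The triangle inequality gives $f\le g$. However, $\inf_Y\sup_Xf=\delta$ and $\sup_X\inf_Yg=0$.

(iv) ⇒ (v). If $r$ is a retraction, then $-r$ has no fixed point.

(v) ⇒ (i). This is Lemma 5.1. □

**Proof of the Main Theorem 2.2.** Let $K$ be the inductive field obtained from Theorem 2.1. Assertion (i) is contained in Propositions 3.1 and 3.2, and assertion (ii) is Theorem 2.3.

The relation $R$ violates Theorem 2.4(i). So all five statements of Theorem 2.4 fail in $K$, and it remains only to refute Theorem 1.3.

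If $r$ is the retraction, then $(w,t)\mapsto r(tw)$ is a contraction of the circle. By radial projection, the boundary $P$ of the square $[-1,1]^2$ is a contractible polyhedron. Put $X=Y=P$ and
$$f(x,y):=\frac{x\cdot y}{|x|\,|y|}.$$
Each $f(x,\cdot)$ has the single minimizer $-x$, and each $f(\cdot,y)$ has the single maximizer $y$. Yet $\sup_X\inf_Yf=-1$ and $\inf_Y\sup_Xf=1$. □

## 6. The Sion and Passy–Prisman Theorems

For convex level sets, the least upper bound axiom suffices by itself. In this section, $K$ is any definably complete expansion of an ordered field. We use the definable Helly theorem of Aschenbrenner and Fischer (Ref. 23): a definable family of closed bounded convex subsets of $K^m$ has a common point if every subfamily with at most $m+1$ members has one.

**Theorem 6.1.** Let $X\subset K^n$ and $Y\subset K^m$ be definable and convex, with $Y$ closed and bounded. Let $f:X\times Y\to K$ be definable, quasiconcave in $x$, and quasiconvex and lower semicontinuous in $y$. Assume:

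- (PP) whenever $f(\bar x,\bar y)<\mu$, there is a neighborhood $V$ of $\bar x$ such that
$$[\bar y,y]\subset\{f<\mu\}\bar x\cup\{f<\mu\}x\qquad\text{for all }x\in V\text{ and }y\in\{f<\mu\}x .$$

Then $f$ is a minimax function.

*Proof.* Condition (H1) is assumed. Condition (H2) and the connectedness of $X$ follow from Remark 3.1.

Let $F$ be finite in the ordinary sense, let $\bar y\in\{f_F<\mu\}\bar x$, and take $V$ from (PP). For $x\in V$, let $D$ be the union of $\{\bar y\}$ and the segments $[\bar y,y]$ with $y\in\{f_F<\mu\}x$. This set is definable and star-shaped, hence connected. By (PP) and quasiconvexity, it lies in $\{f_F<\mu\}\bar x\cup\{f_F<\mu\}x$. Thus (H3) holds for $F$.

Suppose that $a<\lambda<b$, in the notation of Section 4. The proof of Lemma 4.2 uses neither induction nor compactness, and it uses (H3) only for the given $F$. Applying it at most $m+1$ times, we see that every set of at most $m+1$ points is good. By the Helly theorem, the sets $\{f\le\lambda\}x$ have a common point. This contradicts $\lambda<b$. □

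Given the other hypotheses, (PP) follows from upper semicontinuity in $x$. It also follows from the P-convexity in the small of Passy and Prisman; compare Ref. 6, Remark 2.1. For fixed $n$ and $m$, all these conditions are first-order statements about the data. The completeness theorem of first-order logic and Theorem 2.2 now give the following corollary.

**Corollary 6.1.** Take the axioms of ordered fields together with the least upper bound axiom for all first-order formulas, in a language with symbols for the data. In each fixed finite dimension, these axioms prove the Sion and Passy–Prisman theorems with $Y$ closed and bounded. They prove neither the Brouwer theorem for the disc nor Theorem 1.2 for two discs.

## 7. Comments on the Scope of the Main Theorem 2.2

**Finiteness.** The passage from finite to pseudofinite sets cannot be avoided in a non-Archimedean field. Indeed, $[0,1]$ is not covered by an ordinary finite number of intervals of infinitesimal length.

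**Permitted Constructions.** Theorem 2.2 concerns sets described by first-order formulas, in spaces of ordinary finite dimension. Quantification over all pseudofinite sets, summation of pseudofinitely many terms, and spaces of pseudofinite dimension are not among the permitted constructions. Some restriction of this kind is necessary: by Theorem 2.4, a notion of cardinality with its usual properties already yields the Brouwer theorem. Within this framework, the one-function Theorem 1.1 needs no counting, while the two-function Theorem 1.2 needs exactly the bijective pigeonhole principle.

**A Remaining Question.** Theorem 6.1 holds in every definably complete field, whereas Theorem 2.3 uses pseudofinite subcovers. We do not know whether the least upper bound axiom alone yields the minimax equality for continuous functions on closed bounded connected sets when all definable intersections of level sets are connected.
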